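# Directional Clustering through Matrix Factorisation: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the convergence theorem for Blumensath's directional clustering algorithm. After a step of length $h$, the cost lies within $O(h^2)$ of a fixed finite set, whether or not the cluster assignment has changed. Since the step also lowers the cost by a multiple of $h^2$, the steps decay geometrically. This replaces the three cases of the original proof by one argument, and shows that the weights always converge, at a linear rate, to singular vectors of their clusters. The original statement also asserts that the singular values are the largest ones, but omits a non-orthogonality hypothesis that its proof uses. We show that the assertion is false without a hypothesis, prove it under the original one, and give a necessary and sufficient condition that covers changing assignments as well.**

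***Index Terms*—Clustering, Iterative Hard Thresholding, Rayleigh quotient, linear convergence**

## I. Introduction

Directional clustering groups the columns $x_1,\dots,x_N$ of a real matrix $X$ by approximating each of them by a multiple of one of $K$ centres. Blumensath [1] does this by reducing the cost

$$f(D,S)=\|X-DS\|_F^2, \tag{1}$$

where the columns of $D$ are the centres and each column of $S$ has at most one non-zero entry. His algorithm alternates a thresholded gradient step in $S$ with a least squares update of $D$.

The main result, [1, Theorem 8], states a dichotomy. Either the cost tends to zero, or $S_n$ converges and the non-zero entries of each row of the limit form a *leading* right singular vector of the corresponding columns of $X$. Here "leading" means associated with the largest singular value.

The word "leading" needs a hypothesis. It is derived in [1, Theorem 9] under the assumption that, once the assignment is fixed, the weights are not orthogonal to the leading singular subspace. Theorem 8 does not repeat this assumption, and read literally it fails for two points in the plane (Section IV-A). We prove the rest of the theorem without any such assumption, and we determine exactly when the limit is leading.

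### A. Relationship to the original proof

The proof in [1], which is the only one we know, treats three cases: the assignment settles, features change cluster infinitely often, or clusters become empty infinitely often. The first case is analysed coordinate by coordinate in a singular basis. The second is referred back to the first, although the moving features perturb the recursion. The third produces the zero cost alternative.

Our convergence argument never asks whether the assignment settles. It needs no limiting analysis of individual coordinates and no special rule for re-initialisation. It also gives a rate and removes the zero cost alternative. We retain two ingredients of [1] and prove both again: the descent inequality, which comes from iterative hard thresholding [2], and the power method recursion, which we use only to identify the singular value.

### B. Relationship to error bounds and Łojasiewicz inequalities

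Deducing linear convergence from sufficient descent and separated stationary values is the approach of Luo and Tseng [3]. Related factorisation algorithms have been shown to converge by means of Łojasiewicz-type inequalities [4], [5], [6], and a lower bound on the factors plays a similar role in [5] to the one it plays here. The Łojasiewicz exponent $1/2$ is known for quadratic problems with orthogonality constraints [7] and with sparsity constraints [8]. Minima of finitely many functions are treated in [9].

We invoke none of these results. In their place we use the classical second order accuracy of the Rayleigh quotient [10], in a form that takes three lines to prove. Our contribution is to apply it directly to the current clusters, so that neither a limit point nor a limiting assignment has to be located first.

## II. The iteration

We study the variant analysed in [1, Section III].

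### A. Updating the weights and the centres

Rows of $S$ are regarded as vectors in $\mathbb R^N$, and the support of a row is its cluster. A pair $(D,S)$ is a *state* if $D$ has unit columns, each column of $S$ has at most one non-zero entry, and each row $s$ and its centre $d$ satisfy

$$Xs=\|s\|^2d. \tag{2}$$

From a state, the algorithm computes

$$G=S+\mu D^T(X-DS),\qquad T=P(G). \tag{3}$$

The map $P$ keeps one entry of largest modulus in each column and sets the others to zero, with ties broken arbitrarily. This is the nearest point map required by [1, (23)]. We also allow the half-line version, in which all weights are non-negative and $P$ keeps a largest entry of each column only if it is positive.

The least squares update of the centres, followed by normalisation, replaces each row $t$ of $T$ and its centre by

$$s'=\frac{\|Xt\|}{\|t\|^2}\,t,\qquad d'=\frac{Xt}{\|Xt\|}. \tag{4}$$

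These satisfy (2). We number the states $(D_n,S_n)$ from the first centre update, so the initialisation is arbitrary.

### B. Empty clusters

Formula (4) is undefined if $Xt=0$, in particular if the cluster is empty. Re-initialisation is described in [1, Section II-A] as resetting the centre, and in [1, Section III-I] as taking a feature from another cluster. We allow either convention, fixed throughout the run.

- **R1.** A row with $Xt=0$ receives $s'=0$ and an arbitrary unit centre. The other rows follow (4).
- **R2.** States have no zero rows. If some row has $Xt=0$, the next state is any such state of cost at most $f(D,T)$. This includes moving features, however selected, into the empty clusters, where they are fitted exactly.

A least squares update cannot increase the cost, so $f(D',S')\le f(D,T)$ at every iteration.

### C. Step size

With $H=T-S$, we require constants $\mu_*>0$ and $c\ge1$ such that, at every iteration,

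$$\mu\ge\mu_*,\qquad \frac1\mu\|H\|_F^2-\|DH\|_F^2\ge\frac1c\|H\|_F^2. \tag{5}$$

The second inequality is the step size condition [1, (32)], and the first is implicit in the choices made there. Since each column of $H$ has at most two non-zero entries, $\|DH\|_F^2\le2\|H\|_F^2$. If the sparsity pattern is unchanged, then $\|DH\|_F=\|H\|_F$. Thus (5) holds for any constant step $0<\mu<1/2$. It also holds for the rule of [1] that tries a given step below $1$ and falls back to $1/4$ if the assignment changes.

## III. Convergence and limit points

### A. Notation

- $\|\cdot\|$ is the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$.
- $f_n=f(D_n,S_n)$ and $h_n=\|T_n-S_n\|$. We drop $n$ within a single iteration.
- $s$, $t$ and $d$ are row $i$ of $S$, row $i$ of $T$ and column $i$ of $D$. We write $s^n$ when the iteration matters.
- $X_J$ and $s_J$ consist of the columns and entries indexed by $J$.
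- $O(\cdot)$ refers to $n\to\infty$, with constants independent of $n$.

For a state, $\|DS\|^2=\|S\|^2$, and (2) gives $\langle X,DS\rangle=\|S\|^2$. Hence

$$f(D,S)=\|X\|^2-\|S\|^2, \tag{6}$$

and in particular $\|S\|\le\|X\|$. On the support of $s$, the gradient step reads

$$G_{ij}=S_{ij}+\mu\,(x_j^Td-S_{ij}). \tag{7}$$

### B. Summary of main results

Three lemmas show that the cost decreases, that non-zero rows stay away from zero, and that Rayleigh quotients are accurate to second order. Theorem 4 combines them to prove convergence to singular vectors. Theorem 5 decides whether these are leading, and Corollary 6 recovers the conclusion of [1] under the hypothesis used there.

### C. Preliminary results

**Lemma 1.** *For all $n$,*

$$h_n^2\le c\,(f_n-f_{n+1}). \tag{8}$$

*Consequently $f_n$ decreases to a limit $f^\star$ and $h_n\to0$.*

*Proof:* Let $R=D^T(X-DS)$. Since $T$ is a nearest admissible matrix to $G=S+\mu R$ and $S$ is admissible, $\|H-\mu R\|\le\|\mu R\|$. That is, $2\langle H,R\rangle\ge h^2/\mu$. By (5),

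$$f_n-f_{n+1}\ge f(D,S)-f(D,T)=2\langle H,R\rangle-\|DH\|^2\ge h^2/c. \qquad\blacksquare$$

This is our only use of the second inequality in (5). The step $\mu=1$ with unchanged sparsity pattern, also considered in [1], may therefore be allowed too, since then $\langle H,R\rangle=\|DH\|^2=h^2$.

**Lemma 2.** *There is a $\sigma>0$ such that, for all large $n$, every non-zero row satisfies $\|s\|\ge\sigma$ and is updated by (4), with $s'=(1+O(h))\,t$. The set of non-zero rows is eventually constant, and $\|S_{n+1}-S_n\|=O(h_n)$.*

*Proof:* Let $Y\subseteq\{\pm x_1,\dots,\pm x_N\}$. A unit vector $u$ in the convex cone generated by $Y$ has $\max_{y\in Y}y^Tu>0$, since otherwise $u^Tu\le0$. These unit vectors form a compact set and there are finitely many $Y$. All such maxima are therefore at least some $2\sigma>0$.

Let $s\ne0$ and $\varepsilon_j=\operatorname{sign}S_{ij}$. By (2), $d$ lies in the cone generated by the vectors $\varepsilon_jx_j$ with $j\in\operatorname{supp}s$. So $\varepsilon_jx_j^Td\ge2\sigma$ for one such $j$. If $\|s\|<\sigma$, then (7) gives

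$$\varepsilon_jG_{ij}\ge|S_{ij}|+\mu_*\sigma .$$

In column $j$, the map $P$ either keeps this entry, or keeps one at least as large in modulus at a position where $S$ is zero. Either way $h\ge\mu_*\sigma$, which is impossible for large $n$.

Thus eventually $\sigma\le\|s\|\le\|X\|$. From $t=s+O(h)$ and (2) we get

$$Xt=\|s\|^2d+O(h). \tag{9}$$

Hence $Xt\ne0$ for large $n$, and $\|Xt\|/\|t\|^2=1+O(h)$. Under R1 the row then follows (4). Under R2 the argument applies to every row, so no re-initialisation occurs. Non-zero rows therefore remain non-zero, and the set of them is eventually constant. On this set, $s'-s=O(h)$. ∎

**Lemma 3.** *For every real symmetric matrix $A$ there is a constant $C_A$ such that, for every unit vector $v$ and real $\theta$, some eigenvalue $\lambda$ of $A$ satisfies*

$$|v^TAv-\lambda|\le C_A\|Av-\theta v\|^2 .$$

*Proof:* Choose $g>0$ so that distinct eigenvalues differ by at least $g$, and let $\lambda$ be an eigenvalue nearest to $\theta$. Every eigenvalue $\lambda_k$ satisfies

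$$g\,|\lambda_k-\lambda|\le(\lambda_k-\lambda)^2\le4(\lambda_k-\theta)^2 .$$

Average these inequalities, using as weights the squared coordinates of $v$ in an orthonormal eigenbasis. This gives the claim with $C_A=4/g$. ∎

### D. Convergence

If a row $s^n$ converges to $s^\star\neq0$, call $J$ *persistent* when

$$\operatorname{supp}s^\star\subseteq J\subseteq\operatorname{supp}s^n\quad\text{for all large }n.$$

The limiting cluster $\operatorname{supp}s^\star$, which is the set used in [1, Theorem 8], is always persistent.

**Theorem 4.** *For every run of the algorithm there are $S^\star$ and $0<q<1$ such that $\|S_n-S^\star\|=O(q^n)$. If $s^\star$ is a non-zero row of $S^\star$ and $J$ is persistent, then $s^\star_J$ is a right singular vector of $X_J$ with singular value $\|s^\star\|$.*

*Proof:* Let $n$ be large, take a non-zero row, and put $L=\operatorname{supp}t=\operatorname{supp}s'$. This set may vary with $n$. For $j\in L$ we have $T_{ij}=G_{ij}$, and column $j$ of $DS$ is $T_{ij}d-(DH)_j$. So (3) gives

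$$x_j^Td=T_{ij}+H_{ij}/\mu-d^T(DH)_j=T_{ij}+O(h).$$

Multiplying (9) by $X_L^T$ now shows that $t_L$ is an approximate eigenvector:

$$X_L^TX_L\,t_L=\|s\|^2\,t_L+O(h). \tag{10}$$

By (4), its Rayleigh quotient $\|Xt\|^2/\|t\|^2$ equals $\|s'\|^2$. Since $\|t\|\ge\sigma/2$, Lemma 3 places $\|s'\|^2$ within $O(h^2)$ of an eigenvalue of $X_L^TX_L$. The constant is uniform because there are only finitely many $L$.

Let $V$ be the finite set of numbers obtained by subtracting from $\|X\|^2$ a sum of at most $K$ eigenvalues of principal sub-matrices of $X^TX$. Summing over the rows, and using (6) and then (8), we obtain a constant $B>0$ such that

$$\operatorname{dist}(f_{n+1},V)\le B\,(f_n-f_{n+1})\quad\text{for all large }n. \tag{11}$$

The right side tends to zero, so $f^\star\in V$. As $V$ is finite, $f^\star$ is eventually its nearest point to $f_{n+1}$. With $e_n=f_n-f^\star$, inequality (11) becomes $e_{n+1}\le B(e_n-e_{n+1})$, that is,

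$$e_{n+1}\le q^2e_n,\qquad q^2=\frac{B}{B+1}.$$

By (8), $h_n\le\sqrt{c\,e_n}=O(q^n)$. Lemma 2 gives $\|S_{n+1}-S_n\|=O(q^n)$, and summing proves the first claim.

For the second claim, note that $J\subseteq L$ for large $n$, and that $X_Lt_L=Xt\to X_Js^\star_J$. The entries of (10) indexed by $J$ therefore give $X_J^TX_Js^\star_J=\|s^\star\|^2s^\star_J$ in the limit. ∎

By (2), the centre of such a row converges to $X_Js_J^\star/\|s^\star\|^2$, the matching left singular vector.

### E. The largest singular value

Fix a non-zero row $s^\star$ and a persistent set $J$. Let $\lambda$ be the largest eigenvalue of $X_J^TX_J$, and let $\Pi$ be the orthogonal projection onto its eigenspace. Put

$$a_n=\Pi s^n_J,\qquad \eta_n=\sup_{m\ge n}\|s^m_{J^c}\|.$$

Thus $a_n$ is the leading component of the weights. The numbers $\eta_n$ measure the weight outside $J$ and decrease to zero.

**Theorem 5.** *The singular vector $s^\star_J$ fails to be leading if and only if*

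$$\|a_n\|=O(\eta_n). \tag{12}$$

*Proof:* If $s^\star_J$ is leading, then $a_n\to s^\star_J\ne0$, so (12) fails.

For the converse, take $n$ large. Then $J$ lies in the supports of both $s$ and $t$, so (7) gives $t_J=s_J+\mu(X_J^Td-s_J)$. Substituting $d=Xs/\|s\|^2$, applying $\Pi$ and rescaling by (4), we get

$$a_{n+1}=\gamma_n\big[(1+\mu_nb_n)\,a_n+\mu_nr_n\big],\qquad b_n=\frac{\lambda}{\|s^n\|^2}-1. \tag{13}$$

Here $\gamma_n>0$ is the scale factor in (4) and $r_n=\Pi X_J^TX_{J^c}s^n_{J^c}/\|s^n\|^2$. By Lemma 2, $\gamma_n\to1$ and $\|r_n\|\le C\eta_n$ for a constant $C$.

If $s^\star_J$ is not leading, then $\|s^\star\|^2<\lambda$, so eventually $b_n\ge2\beta$ for some $\beta>0$. Suppose that $\beta\|a_n\|>C\eta_n$ at some sufficiently large $n$. Then

$$\|a_{n+1}\|\ge\gamma_n(1+\mu_n\beta)\|a_n\|\ge(1+\mu_*\beta/2)\|a_n\|.$$

Since $\eta_{n+1}\le\eta_n$, the supposition holds again at $n+1$. By induction $a_n$ is unbounded, which contradicts (6). This proves (12). ∎

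**Corollary 6.** *Let $s^\star$ be a non-zero row of $S^\star$ with support $J^\star$. Then $s^\star_{J^\star}$ is a leading right singular vector of $X_{J^\star}$ under either of the following conditions.*

1. *(The hypothesis of [1, Theorem 9].) From some iteration $m$ on, the row follows (4) with constant support $J$, and $s^m_J$ is not orthogonal to the leading right singular subspace of $X_J$.*
2. *The entries of $X^TX$ and of $s^\star$ are non-negative.*

*Proof:* Under the first condition, (13) holds for all $n\ge m$ with $r_n=0$ and $\eta_n=0$. By (2), $\|s^n\|^2=\|Xs^n\|^2/\|s^n\|^2\le\lambda$, so $b_n\ge0$. Hence every later $a_n$ is a positive multiple of $a_m\ne0$, and (12) fails. So $\|s^\star\|$ is the largest singular value of $X_J$. By Theorem 4 it is a singular value of the sub-matrix $X_{J^\star}$, and so it is the largest one there too.

Under the second condition we use the standard Perron–Frobenius argument. Take $J=J^\star$, $A=X_J^TX_J$ and $u=s^\star_J>0$, and let $Av=\lambda v$ with $v\ne0$. Then $\lambda|v|\le A|v|$ entrywise. Multiplying by $u^T$ gives $\lambda\,u^T|v|\le\|s^\star\|^2u^T|v|$, so $\lambda=\|s^\star\|^2$. ∎

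For non-negative data, such as word counts, the half-line version thus satisfies the conclusion of [1, Theorem 8] from every initialisation.

## IV. Examples

The following examples show why the qualifications above are needed. All use unit feature vectors and $\mu=1/4$.

### A. A limit that is not leading

Take $K=1$, $x_1=(3/5,4/5)^T$ and $x_2=(3/5,-4/5)^T$, with initial weights $(1,1)$. The centre update gives $d=(1,0)^T$ and $s=(3/5,3/5)^T=X^Td$. By (7) this is a fixed point, and its cost is $32/25>0$.

The eigenvalues of $X^TX$ are $18/25$, with eigenvector $s$, and $32/25$, with eigenvector $(1,-1)^T$. Both alternatives of [1, Theorem 8], read literally, therefore fail. Copies of this example in mutually orthogonal planes give the same failure for every $K$.

### B. Vanishing weights

The bound (12) cannot be replaced by $a_n=0$. Add $x_3=(0,1)^T$ to the previous example and start from the weights $(1,11,8)$. By induction, the centre is always $(1,0)^T$ and

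$$t=\tfrac34s+\tfrac14(3/5,3/5,0)^T$$

always has positive entries. Since $t-s\to0$, the limit is $(3/5,3/5,0)^T$, which is not leading on its support $J=\{1,2\}$. However, the second coordinate of (2) gives $s^n_2-s^n_1=\tfrac54s^n_3>0$, so $a_n\neq0$ for every $n$.

### C. Thresholding by signed value

The map $P$ cannot be read as keeping the largest signed entry even when that entry is negative. Let $r=1/10$ and $\alpha=4r(1+r^2)$. Choose unit vectors in $\mathbb R^3$ with $x_1^Tx_2=0$ and $x_1^Tx_3=x_2^Tx_3=-\alpha$, and start from the rows $(1,0,-r)$ and $(0,1,0)$.

The centre update makes $d_1$ a positive multiple of $x_1-rx_3$ and sets $d_2=x_2$. It multiplies the first row by $\gamma=\sqrt{1+2\alpha r+r^2}/(1+r^2)>1$. The columns of $X-DS$ are $rw$, $0$ and $w$, where $w=(x_3+rx_1)/(1+r^2)$ satisfies $\|w\|<1$ and $d_1^Tw<0$.

The first two features keep their clusters, whereas

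$$G_{23}=\tfrac14x_2^Tw=-r,\qquad G_{13}=-\gamma r+\tfrac14d_1^Tw<-r.$$

The signed rule therefore produces a positive multiple of $(1,0,0)$ and the row $(0,1,-r)$. After (4), this is the previous state with the indices $1$ and $2$ exchanged. The run has period two and constant positive cost.

## V. Conclusions

The convergence of the directional clustering algorithm follows from inequality (11): the distance from the cost to a finite set is bounded by a multiple of the last decrease in cost. This gives linear convergence to singular vectors from every initialisation, regardless of repeated singular values, changing assignments or re-initialised clusters. The limit is leading except in the degenerate situation (12), which can occur and which the hypothesis of [1, Theorem 9] excludes. Our bound on the rate depends on the eigenvalue gaps of all possible clusters, and we have not tried to make it sharp.
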